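# Closed-form steps of the implicit midpoint rule for scalar nonexpansive mappings with countably many singularities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a nonexpansive mapping of the real line which extends meromorphically to the complement of a countable compact subset of the Riemann sphere. We determine all such $T$ for which one step of the implicit midpoint rule can be solved in closed form. A closed form may contain algebraic functions, quadratures, solutions of linear differential equations and abelian functions, nested finitely often. For entire $T$ it exists exactly when $T$ is affine, and for $T$ meromorphic in the plane exactly when $T$ is rational. The remaining solvable mappings are built from elliptic functions, and each is solvable for only one weight. The main tool is a classification of all functions, meromorphic outside a countable compact set, whose inverse has a closed form.

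**Keywords:** Implicit midpoint rule, nonexpansive mapping, solvability in finite terms, monodromy, elliptic function.

**2020 MSC:** 47H09, 47J26, 12H05, 30D30, 34M15.

## 1. Introduction

Consider a nonempty closed convex set $K$ in a real Banach space $E$ and two self-mappings $T$ and $Q$ of $K$. We assume that $T$ is nonexpansive, that is, $1$-Lipschitz, and that $Q$ is a contraction. In 2014, Alghamdi et al. [2] adapted the implicit midpoint rule to fixed point problems in Hilbert spaces in the form
$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nT\Big(\frac{x_n+x_{n+1}}2\Big).\tag{1.1}$$
In 2015, Xu et al. [19] studied the viscosity version
$$x_{n+1}=\lambda_nQ(x_n)+(1-\lambda_n)T\Big(\frac{x_n+x_{n+1}}2\Big),\tag{1.2}$$
and Yao et al. [20] studied
$$x_{n+1}=\lambda_nQ(x_n)+\beta_nx_n+\gamma_nT\Big(\frac{x_n+x_{n+1}}2\Big).\tag{1.3}$$
Here $\lambda_n,\gamma_n\in(0,1)$, $\beta_n\in[0,1)$ and $\lambda_n+\beta_n+\gamma_n=1$. In 2018, Aibinu et al. [1] treated (1.3) in Banach spaces.

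**Theorem 1.1** ([1, Theorem 3.3]). *Suppose that $E$ is uniformly smooth and $T$ has a fixed point. If $\lambda_n\to0$, $\sum\lambda_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\beta_{n+1}-\beta_n\to0$, then the sequence (1.3) converges in norm to a fixed point of $T$.*

The examples in [1] are affine, so that $x_{n+1}$ can be isolated. That paper ends by asking whether this can be done for non-affine mappings such as $\sin x$.

Take $K=\mathbb R$. A step of any of the three schemes has the form $x_{n+1}=b_n+\gamma T\big((x_n+x_{n+1})/2\big)$ with $b_n$ known. Thus $x_{n+1}=2m-x_n$, where $m$ solves
$$\ell_\gamma(m):=2m-\gamma T(m)=w,\qquad w=x_n+b_n.\tag{1.4}$$
For every weight $\gamma\in(0,2)$, the contraction principle gives a unique solution. The issue is whether $\ell_\gamma^{-1}$ has a formula.

Liouville showed that Kepler's equation has no elementary solution, and Rosenlicht [16] later treated equations of this kind algebraically. In 1922, Ritt [14] determined the polynomials invertible by radicals, and in 1925 [15] the elementary functions with elementary inverses. Khovanskii [10] found obstructions to solvability by quadratures in the monodromy group. Monodromy was used for $\tan z-z=w$ by Kanel-Belov et al. [9], and for generic entire functions of finite order by Zelenko [22]. In the positive direction, Burda and Khovanskii [5] studied branching data which guarantee solvability by quadratures.

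These results concern algebraic functions, functions given by a formula, generic functions, or prescribed branching. They do not decide the following questions.

**Problem 1.2.** Is there any non-affine entire nonexpansive mapping for which (1.4) has a closed-form solution, even for a single weight and with special functions allowed?

**Problem 1.3.** Which mappings become solvable if poles and countably many other singularities are admitted, and for how many weights?

This paper answers both questions for single-valued extensions of $T$. Theorem 3.4 lists all functions, meromorphic outside a countable compact set, whose inverse has a closed form. It assumes no formula, growth bound or branching data, and is a transcendental counterpart of the theorem in [14]. We know of no earlier classification of this kind, even for entire functions and quadratures. Theorem 3.7 then determines the solvable nonexpansive mappings of $\mathbb R$ in this class. The answer to Problem 1.2 is negative (Theorem 4.1). Transcendental solvable mappings appear as soon as two essential singularities are allowed (Example 5.2), but each has only one solvable weight (Theorem 4.2).

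The proof of the key Lemma 3.2 draws on three known ideas: the link between parabolicity and amenability of coverings (see [13]), Furstenberg's minimal-subspace argument [7], and the use of fixed point ratios in the Riemann–Hurwitz formula [8].

## 2. Preliminaries

We write $\hat{\mathbb C}$ for the Riemann sphere, $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$, and $d$ for the chordal distance. Riemann surfaces are connected, coverings are unramified, and $\mathcal M(X)$ is the field of meromorphic functions on $X$.

A *large domain* is an open subset of $\hat{\mathbb C}$ with countable complement. It is necessarily connected. Let $\mathcal S$ be the class of functions meromorphic on some large domain. This class, studied by Bolsch [4], is a field and is closed under differentiation and under composition of nonconstant members. A nonempty countable compact set has an isolated point, so every non-rational $f\in\mathcal S$ has an isolated essential singularity (at which poles may accumulate). We call $f$ *real* if $f(\bar z)=\overline{f(z)}$. For $T:\mathbb R\to\mathbb R$, the notation $T\in\mathcal S$ means that $T$ agrees with a member of $\mathcal S$ outside a countable set.

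Let $k$ be a differential field with constants $\mathbb C$. A differential extension $N/k$ is *strongly normal* if it is finitely generated as a field, has constants $\mathbb C$, and has the following property: every differential $k$-embedding of $N$ in a differential field $U\supset N$ has image in $NC_U$, where $C_U$ is the field of constants of $U$.

A meromorphic germ $y(w)$ is *classical*, or has a *closed form*, if $\mathbb C(w,y,y',\dots)$ embeds over $\mathbb C(w)$ in a finite tower of strongly normal extensions of $\mathbb C(w)$. This covers all functions obtained by finitely many algebraic operations, quadratures, solutions of linear differential equations, and substitutions into abelian functions [18]. The germ is *Liouvillian* if algebraic extensions, primitives and exponentials of primitives suffice.

For nonconstant $f\in\mathcal S$, every local inverse generates a differential field isomorphic to
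$$L=\mathbb C(z,f,f',f'',\dots)\quad\text{with derivation }\frac{d}{df}=\frac1{f'}\frac d{dz}.\tag{2.1}$$
Hence the phrase "$f$ has a classical inverse" does not depend on the branch. A step with weight $\gamma$ is *solvable in closed form* if $\ell_\gamma$ has a classical inverse.

A *basic function* is a function $\mu\circ\phi\circ\nu$, where $\mu,\nu$ are Möbius transformations and $\phi$ has one of two normal forms:

* **(B1)** $\phi(z)$ is $e^z$, $\cos z$ or $\cos\sqrt z$.
* **(B2)** $\phi$ is meromorphic on $P(\mathbb C)$ and $\phi\circ P$ is a nonconstant elliptic function, where $P(u)$ is $u^n$ $(n\ge1)$, $\cos u$ or $e^u$.

Such functions are familiar from first-order differential equations [3]. Each has finitely many critical values. The only essential singularity of $\phi$ is $\infty$, except in (B2) with $P(u)=e^u$, when there are two, $0$ and $\infty$.

We use the following known results.

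**Lemma 2.1** (Nishioka; see [12, Theorem 1.2]). *Let $L\supset k$ be a differential subfield of a finite tower of strongly normal extensions of $k$. Then there are differential fields $k=L_0\subset\dots\subset L_r=L$ such that each $L_{i+1}$ lies in a strongly normal extension of $L_i$.*

**Lemma 2.2** ([11, Chapter VI]). *Let $N/k$ be strongly normal.*

(a) *The differential $k$-automorphisms of $N$ form a complex algebraic group. The pointwise stabilizer of any intermediate differential field is closed.*

(b) *There are a finite extension $k'/k$ and a connected complex algebraic group $G_0$ such that $Nk'=k'(\alpha)$, where $\alpha$ is a generic point of $G_0$ over $k'$ whose logarithmic derivative $A$ lies in $\operatorname{Lie}(G_0)\otimes k'$.*

**Lemma 2.3** ([17]). *A holomorphic map from a punctured disc to a Riemann surface $Y$ covered by the disc extends holomorphically to the centre, with values in $Y$ or in a Riemann surface $Y\cup\{p\}$.*

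**Lemma 2.4** (see [6, Section IV.9]). *Let $\bar X$ be a compact Riemann surface of genus $g$, let $Z=\{p_1,\dots,p_s\}\subset\bar X$, and let $e_j\in\{2,3,\dots,\infty\}$ satisfy $\sum_j(1-1/e_j)\le2-2g$. Let $\Lambda$ be the quotient of $\pi_1(\bar X\setminus Z)$ obtained by killing the $e_j$-th power of a small loop around $p_j$ whenever $e_j<\infty$. If $\Lambda$ is infinite, then it is a discrete group of orientation-preserving Euclidean motions of $\mathbb C$, and $\mathbb C/\Lambda=\bar X\setminus\{p_j:e_j=\infty\}$. Over $\bar X\setminus Z$, the quotient map is the Galois covering defined by $\pi_1(\bar X\setminus Z)\to\Lambda$.*

**Lemma 2.5.** *A holomorphic function $v$ on a punctured disc which omits $1$ and has only multiple zeros is meromorphic at the centre.*

We recall the standard argument. By Nevanlinna's ramification theorem, an entire function with these two properties is constant. By Zalcman's lemma [21], functions with these properties therefore form a normal family. Applying this to $v(2^{-n}z)$ on an annulus and using the maximum principle, one finds that $v$ or $1/(v-1)$ is bounded near $0$.

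## 3. Main results

Call a Riemann surface *admissible* if it receives a nonconstant holomorphic map from a large domain. Three lemmas precede the classification.

**Lemma 3.1.** (a) *An admissible surface $Y$ is the complement of a countable compact set in a sphere or torus $\bar Y$.*

(b) *A holomorphic map with finite fibres between admissible surfaces extends holomorphically to these compactifications. In particular, $\bar Y$ is unique.*

*Proof.* (a) Enlarge $Y$ by one point whenever this is possible within the class of Riemann surfaces, and continue transfinitely, taking unions at limit ordinals. By Radó's theorem, a Riemann surface has no strictly increasing chain of open subsets of length $\omega_1$. So the process stops at a countable ordinal, with a surface $\bar Y$ to which no point can be added.

Suppose that $\bar Y$ is covered by the disc. Extend the given map from a large domain as far as possible. By Lemma 2.3, the remaining countable compact singular set has no isolated point, so it is empty. This gives a nonconstant holomorphic map $\hat{\mathbb C}\to\bar Y$, which is impossible. Since a point can be added to $\mathbb C$ and to $\mathbb C^*$, the surface $\bar Y$ is a sphere or a torus.

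(b) Again extend the map as far as possible. All but countably many fibres remain finite. Picard's theorem therefore excludes an isolated singular point; for a torus target, apply it after composing with $\wp$ and $\wp'$. Hence no singular point remains. ∎

Let $h:Y\to X$ be a covering with fibre $\Omega$. We call $h$ *algebraic* if $\Omega$ embeds equivariantly in a complex algebraic variety $V$ on which $\pi_1(X)$ acts by algebraic automorphisms. We call $h$ *irreducible* if $V$ can be chosen irreducible with $\Omega$ Zariski dense. An irreducible covering has either one sheet or infinitely many.

**Lemma 3.2.** *Let $h:Y\to X$ be an irreducible covering with infinitely many sheets, and let $Y$ be admissible. Then there are a discrete group $\Lambda$ of orientation-preserving motions of $\mathbb C$ and a subgroup $\Lambda_0$ of infinite index such that $h$ is the restriction of $\mathbb C/\Lambda_0\to\mathbb C/\Lambda$ to complements of countable sets.*

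*Proof.* The surface $X$ is also admissible. Let $\Gamma$ be the monodromy group, a countable transitive group of permutations of $\Omega$.

**Step 1:** We find nonempty finite sets $F_n\subset\Omega$ such that
$$|\sigma F_n\,\triangle\,F_n|=o(|F_n|)\quad\text{for every }\sigma\in\Gamma.\tag{3.1}$$

The countable compact set $\bar Y\setminus Y$ has capacity zero. Hence there are compactly supported Lipschitz functions $\varphi_n:Y\to[0,1]$ which equal $1$ on an exhausting sequence of compact sets and have Dirichlet integrals at most $1$. Fix a small coordinate disc $U_0$ around the base point of $X$. For $y\in\Omega$, let $a_n(y)$ be the mean of $\varphi_n$ on the sheet over $U_0$ through $y$. Then $a_n$ has finite support and $\|a_n\|_2\to\infty$.

Cover a loop representing $\sigma$ by a chain of coordinate discs $U_0,U_1,\dots,U_m=U_0$, and let $U_0^y,\dots,U_m^y$ be its lift starting at $y$. Poincaré's inequality and the conformal invariance of the Dirichlet integral give
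$$|a_n(\sigma y)-a_n(y)|^2\le C_\sigma\sum_{i=0}^m\int_{U_i^y}|\nabla\varphi_n|^2,$$
with $C_\sigma$ independent of $y$ and $n$. For fixed $i$, the sheets $U_i^y$ are disjoint. So $\|a_n\circ\sigma-a_n\|_2$ is bounded, and the probability vectors $q_n=a_n^2/\|a_n\|_2^2$ satisfy $\|q_n\circ\sigma-q_n\|_1\to0$.

For the level sets $F_{n,t}=\{q_n>t\}$ we have
$$\int_0^\infty|F_{n,t}|\,dt=1,\qquad\int_0^\infty|\sigma F_{n,t}\triangle F_{n,t}|\,dt=\|q_n\circ\sigma-q_n\|_1.$$
Thus some level set is as nearly invariant as we wish under any given finite subset of $\Gamma$. Exhausting $\Gamma$ gives (3.1).

Below, limits are taken along a fixed free ultrafilter. The formula $\mathfrak m(B)=\lim|B\cap F_n|/|F_n|$ defines an invariant finitely additive probability on the subsets of $V$.

**Step 2:** Let $\sigma\in\Gamma$ have order $e\le\infty$, and let $c_n(\sigma)$ be the number of its cycles contained in $F_n$. We show that
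$$\lim c_n(\sigma)/|F_n|\le1/e.\tag{3.2}$$

Every Zariski closed set of positive mass contains a minimal such set $V'$. The translates of $V'$ are also minimal, so two distinct translates meet in a null set. They have equal positive mass, hence are finite in number. Their union is closed and invariant and meets $\Omega$, so it contains $\Omega$ and equals $V$. Irreducibility gives $V'=V$. Thus proper closed subsets of $V$ are null.

For $1\le j<e$, the fixed points of $\sigma^j$ lie in a proper closed subset. So for each positive integer $m\le e$, the points on cycles shorter than $m$ form a null set $B$. Since $c_n(\sigma)\le|B\cap F_n|+|F_n|/m$, we obtain (3.2).

**Step 3:** We fill in the inessential points of $Z=\bar X\setminus X$.

Suppose that $p\in Z$ has a disc neighbourhood $U$ such that $h$ is trivial over $U\setminus Z$. Then we extend each sheet over $U$. These extensions are compatible, because a countable closed set does not disconnect any domain. The extended covering has the same group $\Gamma$, and its total space is still admissible. We may therefore assume that a small loop around any isolated point of $Z$ has nontrivial monodromy.

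**Step 4:** Let $W\subset X$ be a compact connected surface of genus $g_W$ with $q\ge1$ boundary circles. Let their monodromies $\sigma_1,\dots,\sigma_q$ have orders $e_1,\dots,e_q$. We show that
$$\sum_{j=1}^q\Big(1-\frac1{e_j}\Big)\le2-2g_W.\tag{3.3}$$

Represent $W$ as a disc with $r=1-\chi(W)$ bands attached. Then $h^{-1}(W)$ consists of discs indexed by $\Omega$ and of lifted bands, with $2r$ band ends on each disc. Let $W_n$ be the union of the discs indexed by $F_n$ and the bands having both ends on these discs. Let $b_n$ count the bands with exactly one end on them. By (3.1), $b_n=o(|F_n|)$. Counting band ends gives
$$\chi(W_n)=\chi(W)|F_n|+b_n/2.$$

A boundary circle of $W_n$ either contains the attaching arc of an omitted band, or is a component of $h^{-1}(\partial W)$. In the second case it corresponds to a cycle of some $\sigma_j$ contained in $F_n$. So $W_n$ has at most $b_n+\sum_jc_n(\sigma_j)$ boundary circles.

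By Lemma 3.1, every component of $W_n$ has genus at most one. Capping off the boundary circles therefore gives a surface of nonnegative Euler characteristic, and
$$0\le\chi(W)|F_n|+\tfrac32b_n+\sum_jc_n(\sigma_j).$$
Divide by $|F_n|$ and use (3.2) and $\chi(W)=2-2g_W-q$. This proves (3.3).

**Step 5:** We identify the covering.

Given $s\ge1$ isolated points of $Z$, choose $W$ with small circles around them among its boundary components. By Step 3 and (3.3), $s/2\le2$. A countable compact set with only finitely many isolated points is finite, so $Z$ is finite.

Now take for $W$ the complement in $\bar X$ of small discs around all points of $Z$. Then (3.3) is the inequality required in Lemma 2.4; if $Z$ is empty, that inequality holds by Lemma 3.1. The action on $\Omega$ factors through the group $\Lambda$ of Lemma 2.4, which is infinite because it acts transitively on $\Omega$. The assertion follows with $\Lambda_0$ the stabilizer of a point of $\Omega$. ∎

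**Lemma 3.3.** *Let $w\in\mathcal M(X)$ be nonconstant, let $k$ be a field stable under $d/dw$ with $\mathbb C(w)\subset k\subset\mathcal M(X)$, and let $N/k$ be strongly normal. There is a closed discrete set $S\subset X$ with the following properties, where $\tilde X$ is the universal cover of $X\setminus S$.*

(a) *$N$ embeds in $\mathcal M(\tilde X)$ as a differential extension of $k$.*

(b) *Every differential $k$-embedding of an intermediate differential field of $N/k$ in the field of germs at a point of $\tilde X$ has its image in this copy of $N$. In particular, deck transformations preserve $N$.*

*Any larger closed discrete set has the same properties.*

*Proof.* (a) Take $k'=k(\eta)$, $G_0$, $\alpha$ and $A$ from Lemma 2.2, and write the coordinates of $A$ as polynomials in $\eta$ over $k$. Let $S$ contain the poles of $w$, of the coefficients of these polynomials, and of the coefficients of the minimal polynomial of $\eta$. Let it also contain the zeros of the discriminant of the latter.

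The minimal polynomial has a holomorphic root on $\tilde X$. This embeds $k'$ in $\mathcal M(\tilde X)$ and makes $A\,dw$ holomorphic. Since $\tilde X$ is a simply connected Riemann surface, there is a holomorphic map $\beta:\tilde X\to G_0$ with logarithmic derivative $A$.

Place $k'(\alpha)$ and $k'(\beta)$ in a common differential extension of $k'$, with constants $C$. Then $\beta=\alpha c$ for some $c\in G_0(C)$, so $k'(\alpha)C=k'(\beta)C$. Both $k'(\alpha)$ and $k'(\beta)$ have constants $\mathbb C$, and hence are linearly disjoint from $C$ over $\mathbb C$. They therefore have the same transcendence degree over $k'$. So $\beta$ is generic too, and $\alpha\mapsto\beta$ is a differential isomorphism.

(b) Let $\mathcal G\supset N$ be the field of germs. The given embedding extends to an embedding of $N$ in some differential field $U\supset\mathcal G$. By strong normality, its image lies in $NC_U$. Since $\mathcal G$ and $C_U$ are linearly disjoint over $\mathbb C$, we have $\mathcal G\cap NC_U=N$. ∎

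**Theorem 3.4.** *For a nonconstant $f\in\mathcal S$, the following are equivalent:*

(i) *$f$ has a classical inverse;*

(ii) *$f$ has a Liouvillian inverse;*

(iii) *$f$ is a finite composition of rational and basic functions.*

*If $f$ is real, the factors in* (iii) *can be chosen real.*

*Proof.* **Step 1:** (iii) implies (ii), and (ii) implies (i).

Rational functions and the functions (B1) have elementary inverses. In (B2), put $\Theta=\phi\circ P$. Since $\Theta'$ is algebraic over $\mathbb C(\Theta)$, a local inverse of $\Theta$ is a primitive of an algebraic function. Hence $\phi^{-1}=P\circ\Theta^{-1}$ is Liouvillian. Liouvillian functions are closed under composition, and they are classical.

**Step 2:** Assuming (i), we factor $f$ through algebraic coverings.

Apply Lemma 2.1 to the field (2.1), with $L_0=\mathbb C(f)$. We construct Riemann surfaces $X_i$ and nonconstant holomorphic maps $g_i$ from large domains to $X_i$ such that $L_i\subset g_i^*\mathcal M(X_i)$. Start with $X_0=\hat{\mathbb C}$ and $g_0=f$.

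Given $g_i:D\to X_i$, regard $L_i$ as a subfield of $\mathcal M(X_i)$. Let $N/L_i$ be a strongly normal extension containing $L_{i+1}$, and take $S$ and $\tilde X$ from Lemma 3.3. The domain $D'=D\setminus g_i^{-1}(S)$ is large. Choose a noncritical point $z_0\in D'$ of $g_i$, and a point of $\tilde X$ over $g_i(z_0)$. Using the local inverse at $z_0$, put $\iota(v)=v\circ g_i^{-1}$ for $v\in L_{i+1}$. By Lemma 3.3,
$$\iota(L_{i+1})\subset N\subset\mathcal M(\tilde X).$$

The deck group $\Pi=\pi_1(X_i\setminus S)$ maps to the differential Galois group $G$ of $N/L_i$. Let $H\subset G$ and $\Pi_0\subset\Pi$ be the pointwise stabilizers of $\iota(L_{i+1})$. Then $H$ is closed and $\Pi/\Pi_0$ embeds equivariantly in $V=G/H$. Thus
$$X_{i+1}=\tilde X/\Pi_0\longrightarrow X_i\setminus S\tag{3.4}$$
is an algebraic covering.

Lift $g_i$ to a map $\tilde g_i$ from the universal cover of $D'$ to $\tilde X$. For $v\in L_{i+1}$, the identity theorem gives $\iota(v)\circ\tilde g_i=v$. Since $v$ is single-valued and $\tilde g_i$ is open, $(g_i)_*\pi_1(D')$ fixes $\iota(v)$. So this subgroup lies in $\Pi_0$, and $g_i$ lifts to $g_{i+1}:D'\to X_{i+1}$. We have $L_{i+1}\subset g_{i+1}^*\mathcal M(X_{i+1})$, as required.

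All the $X_i$ are admissible. The last map $g_r$ is injective, because $z\in L_r$.

**Step 3:** We split (3.4) into an irreducible covering and a finite one.

Replace $V$ by the Zariski closure of the fibre $\Omega$. Some point of $\Omega$ lies on only one irreducible component of $V$, and by transitivity every point of $\Omega$ does. Let $V_1$ be the component through the base point, and let $\Pi_1$ be its stabilizer. Then $\Pi_1\supset\Pi_0$ has finite index in $\Pi$, and $\Omega\cap V_1$ is a single $\Pi_1$-orbit, dense in $V_1$. Hence $\tilde X/\Pi_0\to\tilde X/\Pi_1$ is irreducible and $\tilde X/\Pi_1\to X_i\setminus S$ is finite.

**Step 4:** We identify the factors.

By Lemmas 3.1 and 3.2, $f$ is now a composition of maps between spheres and tori, beginning and ending at $\hat{\mathbb C}$. Each map is either holomorphic everywhere, or of the form $h:\mathbb C/\Lambda_0\to\mathbb C/\Lambda$ with infinite index.

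Consider a map of the second kind. The translation subgroup of $\Lambda_0$ has smaller rank than that of $\Lambda$. After an affine change of $u$, the group $\Lambda_0$ is therefore a finite rotation group about $0$, or $\{u\mapsto u+2\pi ij\}$, or $\{u\mapsto\pm u+2\pi j\}$, with $j\in\mathbb Z$. Its quotient map $P(u)$ is $u^n$, $e^u$ or $\cos u$, respectively. In particular, the source of $h$ has genus zero. There are two cases.

* If the translations in $\Lambda$ have rank one, then $\Lambda_0$ has order one or two. Up to Möbius transformations, $h$ is then $e^z$, $\cos z$ or $\cos\sqrt z$.
* If they have rank two, then $h\circ P$ is doubly periodic. When the target is a sphere, $h$ is of type (B2).

A sphere has no nonconstant holomorphic map to a torus. So each maximal run of tori in the composition is entered by a map of the rank two case, and is followed up to the next sphere by everywhere holomorphic maps. Their composite is again of type (B2). This proves (iii).

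**Step 5:** We treat real $f$.

We carry out Steps 2 and 3 so that each surface has an antiholomorphic involution $\tau$ with $g_i(\bar z)=\tau g_i(z)$. Suppose that $X_i$ has one. Take $D$ and $S$ symmetric and $z_0$ real. Then $\tau$ acts on $\Pi$ and preserves $(g_i)_*\pi_1(D')$. We may therefore replace $\Pi_0$ by $\Pi_0\cap\tau(\Pi_0)$.

If $y_0\in V$ is the base point, this new subgroup is the stabilizer of $(y_0,y_0)$ for the action
$$\sigma(y,y')=(\sigma y,\tau(\sigma)y')\quad\text{on }V\times V.$$
So the new covering is algebraic. The interchange of the two factors fixes $(y_0,y_0)$, preserves its orbit, and conjugates $\sigma$ to $\tau(\sigma)$. Hence the subgroup $\Pi_1$ of Step 3 is also $\tau$-invariant.

By uniqueness of lifts, $\tau$ lifts compatibly to both new surfaces. It extends to their compactifications by Lemma 3.1(b), applied with the conjugate complex structure on the target. Each involution has a fixed point, the image of $z_0$. On a sphere it is therefore complex conjugation in a suitable coordinate. In these coordinates, all the factors from Step 4 are real. ∎

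**Remark 3.5.** A restriction on the singular set is necessary. The modular function is single-valued on the upper half-plane, and its inverse is a quotient of hypergeometric functions. It does not belong to $\mathcal S$, so it has no factorization as in (iii).

The next lemma will rule out most basic factors when $T$ is nonexpansive.

**Lemma 3.6.** *Let a basic function $\phi$ have a limit $q\in\hat{\mathbb C}$ along a circular arc ending at an essential singularity $p$. Then $d(\phi(z),q)=o(d(z,p))$ along the arc.*

*Proof.* We may assume that $\phi$ is in normal form. In case (B2), the arc lifts under $P$ to a curve tending to infinity along which an elliptic function tends to $q$. This is impossible, because the preimage of a small disc about $q$ has only bounded components.

In case (B1), the arc is a ray $z=a+bs$ with $s\to+\infty$. There is no limit for $e^z$ if $\operatorname{Re}b=0$, for $\cos z$ if $b$ is real, or for $\cos\sqrt z$ if $b>0$. In all other cases the function tends to $0$ or $\infty$, at chordal distance $O(e^{-c\sqrt s})$ for some $c>0$. Since $d(z,\infty)\asymp1/s$, the assertion follows. ∎

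A homeomorphism $\phi$ of $\hat{\mathbb R}$ is called *rational* if it is given by a rational function. It is called *elliptic* if $\phi(\tan u)$ is the restriction of an elliptic function of $u$.

**Theorem 3.7.** *Let $T:\mathbb R\to\mathbb R$ be nonexpansive with $T\in\mathcal S$, and let $0<\gamma<2$. The step (1.4) is solvable in closed form if and only if $\ell_\gamma$ is a finite composition of rational and elliptic homeomorphisms of $\hat{\mathbb R}$. In that case the solution is Liouvillian, and $T$ is meromorphic at every point of $\hat{\mathbb R}$, including $\infty$.*

*Proof.* Since $\tan u$ is a Möbius function of $e^{2iu}$, an elliptic homeomorphism is a basic function with essential singularities $\pm i$. Sufficiency and the last sentence follow from this and Theorem 3.4. Suppose conversely that the step is solvable.

**Step 1:** We record two facts.

Nonexpansiveness gives
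$$(2-\gamma)|s-t|\le|\ell_\gamma(s)-\ell_\gamma(t)|\le(2+\gamma)|s-t|.$$
Hence $\ell_\gamma$ is a homeomorphism of $\hat{\mathbb R}$, and for some $c>0$,
$$d(\ell_\gamma(s),\ell_\gamma(t))\ge c\,d(s,t),\qquad s,t\in\hat{\mathbb R}.\tag{3.5}$$

By Theorem 3.4, $\ell_\gamma=\phi_1\circ\dots\circ\phi_M$ with real rational or basic factors. Put $\psi_i=\phi_i\circ\dots\circ\phi_M$ and $\psi_{M+1}=\mathrm{id}$. Each $\psi_i$ is injective on $\hat{\mathbb R}$ outside a countable set. It is therefore injective on any open arc, or on the whole circle, on which it is analytic. Indeed, it has no local extremum there, so it is open, and one repeated value would produce an interval of repeated values.

**Step 2:** No factor has an essential singularity on $\hat{\mathbb R}$.

Otherwise let $j$ be the largest index for which $\phi_j$ has such a singularity $p$. Then $\psi_{j+1}$ is an analytic homeomorphism of $\hat{\mathbb R}$. Put $t_0=\psi_{j+1}^{-1}(p)$, and let $I$ be a short open arc with endpoint $t_0$.

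We proceed through $i=j,j-1,\dots,1$. If $\psi_{i+1}$ is analytic on $I$, then it is injective there and has a limit $p_{i+1}$ at $t_0$. After shortening $I$, it avoids the singularities of $\phi_i$. So $\psi_i$ is also analytic and injective on $I$, with a limit $p_i$. Thus $\phi_i$ tends to $p_i$ along a real arc ending at $p_{i+1}$.

As $t\to t_0$ in $I$, the ratio
$$d(\psi_i(t),p_i)\big/d(\psi_{i+1}(t),p_{i+1})$$
is bounded if $\phi_i$ is meromorphic at $p_{i+1}$. Otherwise it tends to zero by Lemma 3.6, and this happens for $i=j$. Since $\psi_{j+1}$ is Lipschitz, multiplying the ratios gives $d(\ell_\gamma(t),\ell_\gamma(t_0))=o(d(t,t_0))$. This contradicts (3.5).

**Step 3:** We identify the factors.

Every $\psi_i$ is now an analytic homeomorphism of $\hat{\mathbb R}$, and hence so is every $\phi_i$. The essential singularities of a basic factor form a nonempty symmetric set disjoint from $\hat{\mathbb R}$. There must be two of them, so the factor is of type (B2) with $P(u)=e^u$.

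A real affine change of variable moves the singularities to $\pm i$. The factor is then $\phi\big(c_0((1+iz)/(1-iz))^{\pm1}\big)$, where $\phi(e^u)$ is elliptic. At $z=\tan u$ it equals $\phi(c_0e^{\pm2iu})$, an elliptic function of $u$. So it is an elliptic homeomorphism. ∎

## 4. Applications

### 4.1. Entire and meromorphic mappings

**Theorem 4.1.** *Let $T:\mathbb R\to\mathbb R$ be nonexpansive and let $0<\gamma<2$.*

(a) *If $T$ extends meromorphically to $\mathbb C$, then (1.4) is solvable in closed form if and only if $T$ is rational.*

(b) *If $T$ extends to an entire function, then (1.4) is solvable in closed form if and only if $T$ is affine.*

*Proof.* By Theorem 3.7, solvability makes $T$ meromorphic at $\infty$, hence rational. An entire rational function is a polynomial, and a polynomial which is Lipschitz on $\mathbb R$ is affine. Conversely, if $T$ is rational, then $\ell_\gamma^{-1}$ is algebraic. ∎

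### 4.2. Variable weights

The next result does not require nonexpansiveness.

**Theorem 4.2.** *If $T\in\mathcal S$ is not rational, then $T(z)+az$ has a classical inverse for at most one $a\in\mathbb C$. In particular, (1.4) is solvable in closed form for at most one weight $\gamma\ne0$.*

*Proof.* Otherwise Theorem 3.4 gives a non-rational $f$ and $a\ne0$ such that $f$ and $f+az$ are both compositions of rational and basic functions.

If such a composition is meromorphic at a point, then each factor is meromorphic at the corresponding intermediate point. For if not, Picard's theorem applied to the innermost singular factor would make the composition take one value infinitely often near that point. In particular, such a composition has finitely many critical values.

Let $z_*$ be an isolated essential singularity of $f$. Suppose that neither $f'$ nor $f'+a$ vanishes near $z_*$. Then $-a/f'$ is holomorphic in a punctured neighbourhood, omits $1$, and has only multiple zeros. By Lemma 2.5, $f'$ is meromorphic at $z_*$, and then so is $f$, a contradiction.

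Interchanging the two functions if necessary, we obtain distinct points $z_n\to z_*$ with $f'(z_n)=-a$. Along a subsequence, the critical values $f(z_n)+az_n$ equal one number $c$. Then $F=(c-f)/a$ satisfies
$$F(z_n)=z_n,\qquad F'(z_n)=1.\tag{4.1}$$

Factor $F$ into rational functions and functions in the normal forms (B1) and (B2). At each stage the intermediate images of the $z_n$ are distinct. Passing to a subsequence, we may assume that they are finite, converge in $\hat{\mathbb C}$, and differ from their limit.

Put $\rho_p(z)=|z-p|$ for finite $p$, and $\rho_\infty(z)=|z|$. For a factor $\phi$ with inputs $\zeta_n\to p$ and outputs $\phi(\zeta_n)\to q$, define
$$\delta_n(\phi)=|\phi'(\zeta_n)|\,\frac{\rho_p(\zeta_n)}{\rho_q(\phi(\zeta_n))}.$$
By (4.1) and the chain rule, the product of these numbers over all factors is $1$. If $\phi$ is meromorphic at $p$, then $\delta_n(\phi)$ tends to its local degree, which is at least $1$. Since $F$ is singular at $z_*$, some factor has an essential singularity at its point $p$. It remains to show that $\delta_n(\phi)\to\infty$ for every such factor.

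Write $\zeta_n=P(u_n)$ and $\Theta=\phi\circ P$. In case (B1), take $P(u)=u$ or $u^2$, so that $\Theta$ is $\exp$ or $\cos$. Then
$$\delta_n(\phi)=\Big|\frac{P(u_n)}{P'(u_n)}\Big|\cdot\frac{|\Theta'(u_n)|}{\rho_q(\Theta(u_n))}.$$
In case (B2), the first factor tends to $1$ or $\infty$. The second tends to $\infty$, because $u_n$ approaches the $q$-points of $\Theta$ modulo periods. In case (B1), the first factor tends to $\infty$. The second tends to $1$ if $\Theta$ omits $q$, and to $\infty$ otherwise. This gives the contradiction.

The last assertion follows from $\ell_\gamma(z)=-\gamma\big(T(z)-2z/\gamma\big)$. ∎

**Corollary 4.3.** *Let $T\in\mathcal S$ be nonexpansive on $\mathbb R$, and let $\lambda_n\in(0,1)$ tend to $0$. Then infinitely many steps of (1.2) are solvable in closed form if and only if $T$ is rational.*

*Proof.* The weight $1-\lambda_n$ takes each value only finitely often. Apply Theorems 4.1 and 4.2. ∎

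## 5. Examples

**Example 5.1.** By Theorem 4.1, no step is solvable in closed form for $\sin t$, $\tanh t$, $\int_0^te^{-s^2}ds$ or the Bessel function $J_0(t)$.

The equation $y=x+\sin(x+y)$ displayed in [1] becomes $z-\sin z=2x$ on putting $z=x+y$. Since $\sin z$ has a classical inverse, Theorem 4.2 shows that this equation has no classical solution. The same argument covers Kepler's equation with any nonzero eccentricity, and the equation $\tan z-z=w$ of [9].

**Example 5.2.** Fix $\gamma\in(0,1)$. Choose a modulus $\kappa\in(0,1)$ so small that $\kappa'=\sqrt{1-\kappa^2}$ satisfies $(\kappa')^{-3}\le1+\gamma/2$. Let $\operatorname{am}$ be Jacobi's amplitude and $\mathbf K$ the complete elliptic integral for this modulus. Define
$$J(t)=\tan\operatorname{am}\Big(\frac{2\mathbf K}{\pi}\arctan t\Big),\qquad T(t)=\frac2\gamma\big(t-J(t)\big).$$
The elliptic function $\tan\operatorname{am}=\operatorname{sn}/\operatorname{cn}$ has period $2\mathbf K$. So $J$ is an elliptic homeomorphism, and $T\in\mathcal S$ has exactly two essential singularities, $\pm i$.

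To check nonexpansiveness, put $\theta=\arctan t$ and $\varphi=\operatorname{am}(2\mathbf K\theta/\pi)$. Since $1\le2\mathbf K/\pi\le1/\kappa'$, we have $\kappa'\le d\varphi/d\theta\le1/\kappa'$. The map $\theta\mapsto\varphi$ fixes $0$ and $\pm\pi/2$, so $(\pi/2-|\theta|)/(\pi/2-|\varphi|)$ also lies in $[\kappa',1/\kappa']$. By concavity of the sine, so does $\cos\theta/\cos\varphi$. Therefore
$$(\kappa')^{3}\le J'(t)=\frac{\cos^2\theta}{\cos^2\varphi}\,\frac{d\varphi}{d\theta}\le(\kappa')^{-3},$$
which gives $|T'|\le1$. Also $T(0)=0$.

Let $Q$ be any contraction of $\mathbb R$. In (1.3) take $\gamma_n=\gamma$, $\lambda_n=(1-\gamma)/(n+1)$ and $\beta_n=1-\gamma-\lambda_n$. These parameters satisfy the conditions of Theorem 1.1. Since $\ell_\gamma=2J$, every step is explicit:
$$x_{n+1}=2\tan\left(\frac{\pi}{2\mathbf K}\int_0^{\arctan(w_n/2)}\frac{ds}{\sqrt{1-\kappa^2\sin^2s}}\right)-x_n,\qquad w_n=(1+\beta_n)x_n+\lambda_nQ(x_n).$$
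For the same $T$, Corollary 4.3 shows that only finitely many steps of (1.2) can have a closed form when $\lambda_n\to0$.

**Example 5.3.** Theorem 4.1 does not extend to bounded intervals. The entire function $T(t)=2t+1-e^t$ is a nonexpansive self-mapping of $[0,1]$, and $\ell_1(t)=e^t-1$ has an elementary inverse.

The assumption $T\in\mathcal S$ is needed in Theorems 3.7 and 4.2. The mapping $T(t)=\log\big((1+e^t)/2\big)$ is nonexpansive on $\mathbb R$, but has branch points. For every rational $\gamma\in(0,2)$, equation (1.4) is an algebraic relation between $e^m$ and $e^w$, so its solution is elementary.

**Conclusion 5.4.** Among entire functions which are nonexpansive on $\mathbb R$, only the affine ones allow an implicit midpoint step to be written in closed form. Allowing poles adds exactly the nonexpansive rational functions. Within $\mathcal S$, the remaining solvable mappings come from elliptic homeomorphisms and are tied to one weight. The extra parameter in (1.3) allows that weight to stay fixed while $\lambda_n\to0$, which is impossible in (1.2).

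## Open question

Which nonexpansive mappings of $\mathbb R^n$, $n\ge2$, with entire components have a closed-form midpoint step? They need not be affine, as $T(s,t)=(0,\sin s)$ shows. The arguments above use one complex variable and do not decide this.
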